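\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ve}{\varepsilon}
\newcommand{\spn}[1]{\|#1\|_{sp}}
\newcommand{\tv}[1]{\|#1\|_{var}}

\title{Exact solvability conditions in long run control\\ of nonhomogeneous Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average reward and risk sensitive Bellman equations for nonhomogeneous controlled Markov processes on a Polish space, with a compact action set, Feller kernels and bounded continuous rewards. Fix a bounded sequence of bounds on the spans of the rewards. We show that the risk factors for which all such rewards admit a uniformly bounded Borel solution form an open, possibly empty, interval. Its endpoints are the best exponents in two Harnack inequalities with an exponentially small remainder. We also give necessary and sufficient conditions for unique solvability for all rewards with bounded spans and, when the prescribed bounds stay away from zero, for convergence of value iteration uniformly in time. An example shows that uniqueness may hold in the risk neutral case and fail for every nonzero risk factor.
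\end{abstract}

\section{Introduction}

Let $E$ be a Polish space and $U$ a compact metric space. Consider a process $(X_n)$ which at time $n=0,1,\ldots$, under an action $a\in U$, moves from $x\in E$ according to the law $\bP_n^a(x,\cdot)$. We write $C(E)$ and $B(E)$ for the bounded continuous and the bounded Borel functions, $\|v\|$ for the supremum norm, and $\spn{v}=\sup v-\inf v$. Our only standing assumption on the kernels is the Feller property: for $f\in C(E)$ the function $\bP_n^af(x)=\int f(y)\bP_n^a(x,dy)$ is continuous in $(x,a)$.

A control is an adapted $U$-valued sequence $V=(a_n)$. It is a Markov control, written $u=(u_n)$, if $a_n=u_n(X_n)$ with Borel $u_n$. A reward is a sequence $c=(c_n)$ of bounded continuous functions on $E\times U$. For a bounded random variable $Y$ put $\cE^\gamma(Y)=\gamma^{-1}\ln\bE e^{\gamma Y}$ if $\gamma\ne0$, and $\cE^0(Y)=\bE Y$. The functional to be maximized is
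\[
J_x(V,\gamma)=\liminf_{m\to\infty}\frac1m J_x^m(V,\gamma),\qquad
J_x^m(V,\gamma)=\cE^\gamma\Big(\sum_{i=0}^{m-1}c_i(X_i,a_i)\Big),\qquad X_0=x.
\]
It is the average reward for $\gamma=0$ and the long run risk sensitive reward otherwise. Let $\cL_n^av=\gamma^{-1}\ln\bP_n^ae^{\gamma v}$, with $\cL_n^av=\bP_n^av$ for $\gamma=0$. Both Bellman equations then read
\begin{equation}\label{Bel}
w_n=T_nw_{n+1}-\lambda_n,\quad n\ge0,\qquad\text{where}\quad T_nv(x)=\sup_{a\in U}\big[c_n(x,a)+\cL_n^av(x)\big].
\end{equation}
Fix $\bar x\in E$. A \emph{bounded solution} consists of constants $\lambda_n$ and functions $w_n\in B(E)$ satisfying \eqref{Bel}, $w_n(\bar x)=0$ and $\sup_n\spn{w_n}<\infty$. Up to additive constants, this is the same as a sequence $v_n\in B(E)$ with $v_n=T_nv_{n+1}$ and bounded spans.

For any sequence of operators we write $T_{n,m}=T_n\cdots T_{m-1}$, where $T_{n,n}$ is the identity. Put
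\[
r(c,\gamma)=\sup_{n\le m}\spn{T_{n,m}0}.
\]
We begin with a verification result which also reduces existence to a bound on this quantity.

\begin{theorem}\label{ver}
Equation \eqref{Bel} has a bounded solution if and only if $r:=r(c,\gamma)<\infty$. In that case there is a Markov control $u$ such that
\[
J_x^m(u,\gamma)\ge\sup_VJ_x^m(V,\gamma)-3r\qquad\text{for all }x\text{ and }m,
\]
and every bounded solution satisfies $\sup_VJ_x(V,\gamma)=J_x(u,\gamma)=\liminf_m\frac1m\sum_{i<m}\lambda_i$.
\end{theorem}

\begin{proof}
We use two standard facts.
\begin{itemize}
\item[(F1)] $T_n$ is monotone, commutes with the addition of constants, preserves $C(E)$, and commutes with bounded increasing limits in $B(E)$.
\item[(F2)] If $v$ is bounded and upper semicontinuous (u.s.c.), then so is $T_nv$, and the supremum is attained by a Borel selector. Moreover $T_n$ commutes with bounded decreasing limits of u.s.c.\ functions.
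\end{itemize}
For (F2), write $v$ as a decreasing limit of continuous functions to see that $\cL_n^av(x)$ is u.s.c.\ in $(x,a)$, and apply \cite[Proposition 7.33]{BS}. The last claim holds because maxima over a compact set commute with decreasing limits of u.s.c.\ functions.

For a bounded solution, (F1) gives
\begin{equation}\label{sand}
\inf w_m\le w_n+\sum_{i=n}^{m-1}\lambda_i-T_{n,m}0\le\sup w_m,
\end{equation}
so $r\le2\sup_n\spn{w_n}$.

Conversely, let $r<\infty$. Put $\beta_m=-T_{0,m}0(\bar x)$ and $v_n^m=T_{n,m}\beta_m$. Since $T_{0,n}v_n^m(\bar x)=0$, we have $\inf v_n^m\le\beta_n\le\sup v_n^m$. Hence $\|v_n^m-\beta_n\|\le r$.

For $j\ge n$ let $z_n^j$ be the u.s.c.\ envelope of $\sup_{m\ge j}v_n^m$, and let $z_n$ be the decreasing limit of $z_n^j$ as $j\to\infty$. For $m\ge j>n$ we have $v_n^m\le T_nz_{n+1}^j$. The right side is u.s.c., so $z_n^j\le T_nz^j_{n+1}$. By (F2),
\begin{equation}\label{sub}
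z_n\le T_nz_{n+1},\qquad\|z_n-\beta_n\|\le r.
\end{equation}
Thus $T_{n,m}z_m$ increases with $m$. It stays within $r$ of $v_n^m$, hence within $2r$ of $\beta_n$. Its limit $v_n$ is Borel, $\spn{v_n}\le4r$, and $v_n=T_nv_{n+1}$ by (F1). This gives a bounded solution.

Finally let $u_n$ be a Borel selector for $T_nz_{n+1}$. Successive conditioning and \eqref{sub} give
\[
J_x^m(u,\gamma)\ge z_0(x)-\sup z_m\ge-\beta_m-2r\ge T_{0,m}0(x)-3r,
\]
while $J_x^m(V,\gamma)\le T_{0,m}0(x)$ for every $V$. The formula for the optimal value follows from \eqref{sand}.
\end{proof}

The passage from bounded iterates to a solution through two monotone limits adapts a finite dimensional argument of Gaubert and Gunawardena \cite{GG}. Semicontinuous limits are a standard route to optimality inequalities, see \cite{Sch}.

Our starting point is the paper of Stettner \cite{Ste}. Given bounds $\spn{c_n}\le s_n$, it works with the constants
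\begin{gather*}
\Delta_n=\sup_{x,x',a,a',B}\big[\bP_n^a(x,B)-\bP_n^{a'}(x',B)\big],\qquad
K_n=\sup_{x,x',a,B}\frac{\bP_n^a(x,B)}{\bP_n^a(x',B)},\\
R_n=s_n+\sum_{k>n}\Delta_n\cdots\Delta_{k-1}s_k.
\end{gather*}
By span contraction it obtains a unique bounded continuous solution for $\gamma=0$ when
\begin{equation}\label{St}
\prod_{k\ge n}\Delta_k=0\ \text{ for all }n\qquad\text{and}\qquad\sup_nR_n<\infty.
\end{equation}
For $\gamma\ne0$ it also requires $K_n<\infty$, and it replaces $\Delta_n$ by coefficients of exponentially tilted kernels, following \cite{DS}. Sufficient conditions in the nonhomogeneous risk neutral case which avoid contractions are given in \cite{GHZ}. Doeblin type conditions for uncontrolled nonhomogeneous semigroups appear in \cite{BCG,CV}.

For uncontrolled homogeneous chains with coefficient $\Delta$, Pitera and Stettner \cite[Theorem 4.1]{PS} prove solvability when $|\gamma|\spn{c}<-\ln\Delta$ (in our normalization), and show that this is sharp for the worst kernel. In finite homogeneous models, solvability for all rewards is characterized in \cite{CH} for the multiplicative Poisson equation and in \cite{AGH} for zero sum games.

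Here the sufficient conditions of \cite{Ste} for \eqref{Bel} are replaced by conditions which are necessary and sufficient for each given sequence of kernels.
\begin{itemize}
\item For bounded $(s_n)$, Theorem \ref{main} finds all $\gamma$ for which a bounded solution exists whenever $\spn{c_n}\le s_n$. The solutions are Borel, and there may be no continuous one.
\item Theorem \ref{uniq} decides, for every $\gamma$, whether the bounded solution exists and is unique for all rewards with bounded spans.
\item If also $\inf_ns_n>0$, Theorem \ref{geom} decides whether value iteration converges uniformly in time for all rewards with $\spn{c_n}\le s_n$.
\end{itemize}
In particular, the risk neutral hypothesis \eqref{St} alone gives a unique bounded solution, which is continuous, for all $|\gamma|<1/\sup_nR_n$. This range cannot be enlarged in general. Solutions with unbounded spans, which the abstract theorem of \cite{Ste} also allows, are not considered.

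Section 2 proves an equivalence for abstract nonlinear operators, and Section 3 applies it to \eqref{Bel}. Section 4 treats uniqueness and value iteration. Section 5 deals with the dependence on the risk factor.

\section{Main technical theorem}

From now on $(s_n)$ is a fixed nonnegative sequence with $\bar s=\sup_ns_n<\infty$, and $S_{n,m}=s_n+\dots+s_{m-1}$. For $t>0$, a pair $n<l$ is called a \emph{$t$-block} if $S_{n,l-1}<t\le S_{n,l}$.

Let $A_n:C(E)\to C(E)$ be monotone operators such that
\begin{equation}\label{aff}
A_n(\alpha+\beta f)=\alpha+\beta A_nf\qquad\text{for }\alpha\in\bR,\ \beta\ge0.
\end{equation}
Then $\inf f\le A_nf\le\sup f$. For $\rho\ge0$ consider the following Harnack inequality with a remainder.
\begin{itemize}
\item[$(H_\rho)$] There is $C\ge1$ such that for all $n\le m$ and all nonnegative $f\in C(E)$,
\[
\sup A_{n,m}f\le C\inf A_{n,m}f+Ce^{-\rho S_{n,m}}\sup f.
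\]
\end{itemize}
It always holds for $\rho=0$. Define $\rho(A)=\sup\{\rho\ge0:(H_\rho)\text{ holds}\}\in[0,\infty]$.

Put $A_n^\theta v=\theta^{-1}\ln A_ne^{\theta v}$ for $\theta>0$, and $A_n^0=A_n$. A \emph{$\theta$-perturbation} is a sequence of maps $G_n:C(E)\to C(E)$ such that, for some constants $\alpha_n$ and all $v$,
\[
A_n^\theta v+\alpha_n\le G_nv\le A_n^\theta v+\alpha_n+s_n.
\]
It is \emph{simple} if $G_nv=g_n+A_n^\theta v$ with $g_n\in C(E)$ and $\spn{g_n}\le s_n$. Write $r(G)=\sup_{n\le m}\spn{G_{n,m}0}$.

\begin{theorem}\label{tech}
For each $\theta\ge0$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\theta<\rho(A)$.
\item[(ii)] There are $t>0$, $K\ge1$ and $\eta\in(0,1)$ such that for every $t$-block $(n,l)$ and every nonnegative $f\in C(E)$,
\[
\sup A_{n,l}f\le K\inf A_{n,l}f+\eta e^{-\theta S_{n,l}}\sup f.
\]
\item[(iii)] $r(G)$ is bounded over all $\theta$-perturbations.
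\item[(iv)] $r(G)<\infty$ for every simple $\theta$-perturbation.
\end{enumerate}
The bound in (iii) is uniform for $\theta$ in compact subsets of $[0,\rho(A))$. Moreover, if $0<W<\infty$ and $r(G)\le W$ for all simple $0$-perturbations, then $\rho(A)\ge1/W$.
\end{theorem}

\begin{proof}
The operators $A_n^\theta$ are monotone and commute with constants. By induction, $G_{n,l}v-A^\theta_{n,l}v$ takes its values in an interval of length $S_{n,l}$. Therefore
\begin{equation}\label{basic}
\spn{G_{n,l}v}\le S_{n,l}+\spn{A^\theta_{n,l}v}\le S_{n,l}+\spn{v}.
\end{equation}
For (i)$\Rightarrow$(ii), take $\rho>\theta$ satisfying $(H_\rho)$ and $t$ with $Ce^{-(\rho-\theta)t}\le1/2$. The implication (iii)$\Rightarrow$(iv) is trivial.

\emph{Step 1: (ii)$\Rightarrow$(iii).} This step extends the iteration in \cite[Theorem 4.1]{PS}. Fix $m$, and put $r_n=\spn{G_{n,m}0}$ and $\tau=t+\bar s$. If $S_{n,m}<t$, then $r_n\le t$. Otherwise there is a $t$-block $(n,l)$ with $l\le m$, and $S_{n,l}\le\tau$.

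Let $\theta>0$, $q_n=e^{\theta r_n}$ and $f=\exp(\theta G_{l,m}0)$. By \eqref{basic}, (ii) and $\inf A_{n,l}f\ge\inf f$,
\begin{equation}\label{q}
q_n\le e^{\theta S_{n,l}}\frac{\sup A_{n,l}f}{\inf A_{n,l}f}\le Ke^{\theta\tau}+\eta q_l.
\end{equation}
Backward induction gives $q_n\le Ke^{\theta\tau}/(1-\eta)$.

Let $\theta=0$. If $0\le f\le1$ and $F=\sup A_{n,l}f$, then
\[
\spn{A_{n,l}f}\le F-\frac{F-\eta}K\le\delta:=1-\frac{1-\eta}K<1.
\]
By \eqref{aff} it follows that
\begin{equation}\label{D}
\spn{A_{n,l}f}\le\delta\spn{f}\qquad\text{for all $t$-blocks and all }f\in C(E).
\end{equation}
Hence $r_n\le\tau+\delta r_l$, and $r_n\le\tau/(1-\delta)$.

Condition (ii) at $\theta_0$ implies (ii) at every $\theta\in[0,\theta_0]$ with the same constants. So uniformity needs checking only as $\theta\downarrow0$. If $e^{\theta\tau}\delta\le(1+\delta)/2$, then \eqref{D} and the first inequality in \eqref{q} give
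\[
q_n-1\le e^{\theta\tau}-1+\tfrac{1+\delta}2(q_l-1).
\]
Thus $r_n\le(q_n-1)/\theta\le2(e^{\theta\tau}-1)/(\theta(1-\delta))$, which is bounded near $\theta=0$.

\emph{Step 2: under (iv), all simple $\theta$-perturbations have a common bound $r(G)\le W$, with $0<W<\infty$.} Suppose not. For any integers $N,j\ge1$ there are a simple $G$ and $n\le m$ with $\spn{G_{n,m}0}>j+N\bar s$. By \eqref{basic}, $m>N$ and $\spn{G_{\max(n,N),m}0}>j$. We can therefore choose disjoint intervals $[n_j,m_j)$ and simple perturbations $G^j$ with $\spn{G^j_{n_j,m_j}0}>j$. Use $G^j$ on the $j$th interval and $g_k=0$ elsewhere. The resulting perturbation contradicts (iv).

It remains to deduce (i) from the bound $W$. We test this bound on perturbations whose iterates can be computed exactly. For $\theta=0$ this is a nonlinear version of the test function argument in Perron's theory of exponential dichotomies, see \cite{Cop}.

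\emph{Step 3: $\theta=0$.} Fix $n\le m$ and $f$ with $0\le f\le1$. Put $f_k=A_{k,m}f$ and $F_k=\spn{f_k}$, so that $F_n\le\dots\le F_m\le1$. We claim that
\begin{equation}\label{decay}
F_n\le e^{1+\bar s/W}e^{-S_{n,m}/W}.
\end{equation}
We may assume $F_n>0$ and $S_{n,m}\ge W$. For $n\le k<m$ set
\[
g_k=s_kf_k/F_k,\qquad b_m=0,\qquad b_k=b_{k+1}+s_k/F_k,
\]
and let $g_k=0$ for other $k$. For this simple perturbation \eqref{aff} gives $G_{k,m}0=b_kf_k$. Hence $b_kF_k\le W$, and
\[
b_{k+1}\le b_k(1-s_k/W)\le b_ke^{-s_k/W}.
\]
Let $l\ge n$ be the last index with $S_{l,m}\ge W$. Then $b_l\ge S_{l,m}\ge W$, so $F_n\le W/b_n\le e^{-S_{n,l}/W}$. Since $S_{l,m}\le W+\bar s$, this proves \eqref{decay}. Thus $(H_{1/W})$ holds, which gives (i) and the last assertion of the theorem.

\emph{Step 4: $\theta>0$.} Put $D=2e^{\theta W}$ and $\rho=\theta(1+\frac1{2D})>\theta$. We prove $(H_\rho)$ with $C=2D$. Fix $n\le m$ and $0\le f\le1$. Put $f_k=A_{k,m}f$, and now let $F_k=\sup f_k$ and $I_k=\inf f_k$. We may assume $F_n>2DI_n$. As $F_k$ is nondecreasing and $I_k$ is nonincreasing, $F_k>2DI_k\ge0$ for $n\le k\le m$.

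For $n\le k<m$ define
\[
b_m=1,\qquad b_k=e^{\theta s_k}b_{k+1}+\frac{e^{\theta s_k}-1}{F_k},\qquad
g_k=\frac1\theta\ln\frac{1+b_kf_k}{1+b_{k+1}f_k},
\]
and let $g_k=0$ for other $k$. The function $y\mapsto(1+b_ky)/(1+b_{k+1}y)$ is nondecreasing. It equals $1$ at $0$ and $e^{\theta s_k}$ at $F_k$. So $0\le g_k\le s_k$, and $(g_k)$ defines a simple $\theta$-perturbation.

By \eqref{aff}, the functions $v_k=\theta^{-1}\ln(1+b_kf_k)$ satisfy $v_k=G_kv_{k+1}$. Since $0\le v_m\le\theta^{-1}\ln2$, monotonicity gives $\spn{v_k}\le W+\theta^{-1}\ln2$. In other words,
\[
1+b_kF_k\le D(1+b_kI_k)\le D+\tfrac12b_kF_k.
\]
Hence $b_kF_k\le2D$. Inserting this in the recursion for $b_k$, we get
\[
e^{\theta s_k}b_{k+1}\le b_k-\frac{\theta s_k}{F_k}\le b_k\Big(1-\frac{\theta s_k}{2D}\Big)\le b_ke^{-\theta s_k/(2D)}.
\]
Therefore $b_n\ge e^{\rho S_{n,m}}$ and $F_n\le2De^{-\rho S_{n,m}}$, as required.
\end{proof}

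\section{Applications}

Let $\cC$ be the class of rewards with $\spn{c_n}\le s_n$ for all $n$, the span being taken over $E\times U$. Put
\[
\Gamma=\{\gamma\in\bR:\ \eqref{Bel}\text{ has a bounded solution for every }c\in\cC\}.
\]
The operators
\[
M_nf=\sup_{a\in U}\bP_n^af,\qquad N_nf=\inf_{a\in U}\bP_n^af
\]
preserve $C(E)$, are monotone and satisfy \eqref{aff}. Define $\gamma_+=\rho(M)$ and $\gamma_-=\rho(N)$. These two numbers depend only on the kernels and on $(s_n)$.

\begin{theorem}\label{main}
We have
\[
\Gamma=(-\gamma_-,\gamma_+).
\]
The numbers $\gamma_-,\gamma_+\in[0,\infty]$ are both zero or both positive. They are positive if and only if there are $t>0$ and $\delta<1$ with $\spn{M_{n,l}f}\le\delta\spn f$ for all $t$-blocks $(n,l)$ and all $f\in C(E)$.

The quantity $r(c,\gamma)$ is bounded for $c\in\cC$ and $\gamma$ in any compact subset of $\Gamma$. For each $\gamma\notin\Gamma$, some $c\in\cC$ which does not depend on the action admits no bounded solution.
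\end{theorem}

\begin{proof}
Let $c\in\cC$. For $\gamma\ge0$ we have $M_n^\gamma v=\sup_a\cL_n^av$, so $(T_n)$ is a $\gamma$-perturbation of $M$ with $\alpha_n=\inf c_n$. For $\gamma=-\theta<0$,
\[
-T_n(-v)=\inf_{a\in U}\big[-c_n(\cdot,a)+\theta^{-1}\ln\bP_n^ae^{\theta v}\big]
\]
is a $\theta$-perturbation of $N$. Likewise, for $\gamma=0$ the maps $v\mapsto-T_n(-v)$ form a $0$-perturbation of $N$. In each case the rewards which do not depend on the action give exactly the simple perturbations.

Theorems \ref{ver} and \ref{tech} now yield
\[
\Gamma\cap[0,\infty)=[0,\gamma_+),\qquad\Gamma\cap(-\infty,0]=(-\gamma_-,0],
\]
as well as the last two assertions. In particular, each of $\gamma_+>0$ and $\gamma_->0$ is equivalent to $0\in\Gamma$. Finally, condition (ii) with $\theta=0$ implies \eqref{D}, and \eqref{D} implies (ii) with $\theta=0$ and $K=1$.
\end{proof}

\begin{corollary}\label{cor}
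(a) Let $W=\sup_{c\in\cC}r(c,0)$. With the conventions $1/0=\infty$ and $1/\infty=0$,
\[
\min(\gamma_-,\gamma_+)\ge\frac1W\ge\frac1{\sup_nR_n}.
\]
(b) If $\sup_nK_n<\infty$, then $\Gamma=\bR$, whatever the values of $\Delta_n$.
\end{corollary}

\begin{proof}
The first inequality in (a) is the last assertion of Theorem \ref{tech}, applied to $M$ and $N$. For $\gamma=0$, \eqref{basic} gives $\spn{T_nv}\le s_n+\Delta_n\spn v$. Hence $\spn{T_{n,m}0}\le R_n$, which proves the second.

For $f\ge0$ we have $\sup M_nf\le K_n\inf M_nf$, and the same holds for $N_n$. So in (b) every $(H_\rho)$ holds with $C=\sup_nK_n$.
\end{proof}

\begin{example}[the bound in (a) is attained]\label{sharp}
We use variants of the two state chain in \cite[Example 3.1]{PS}. Let $E=\{0,1\}$, with $0$ absorbing and no control. At time $n$ the process stays at $1$ with probability $\Delta_n=\frac{n+1}{n+2}$. Take $s_n=1-\Delta_n$. Then \eqref{St} holds with $R_n=1$, while $K_n=\infty$. For $f=\mathbf 1_{\{1\}}$, $(H_\rho)$ requires $1/(m+1)\le Ce^{-\rho S_{0,m}}$. Since $S_{0,m}\ge\ln\frac{m+2}2$, this forces $\rho\le1$. Hence $\Gamma=(-1,1)$.

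The interval need not be symmetric. Take $s_n\equiv1$, and let the action $a\in[p,q]\subset(0,1)$ be the probability of staying at $1$. Let $f=\alpha+\beta\mathbf 1_{\{1\}}\ge0$. If $\beta\ge0$, then $M_n$ multiplies $\beta$ by $q$ and $N_n$ multiplies it by $p$. If $\beta<0$, the iterates lie between $(1-q)\alpha$ and $\alpha$ after one step. Thus $\Gamma=(\ln p,-\ln q)$.
\end{example}

\begin{example}[there may be no continuous solution]
Let $E=\{0\}\cup\{1/k:k\ge1\}\subset\bR$ and $U=E\cup\{*\}$, with $*$ isolated. An action $a\in E$ moves the process to $a$ and has reward $-1$. The action $*$ has reward $\mathbf 1_{\{1\}}(x)$. It moves $1/k$ to $1/(k-1)$ for $k\ge2$, and it moves $1$ and $0$ to $0$. Take $s_n\equiv2$. Here $M_nf=\sup f$ and $N_nf=\inf f$, so $\Gamma=\bR$, although $\Delta_n=1$ and $K_n=\infty$.

The function $\mathbf 1_{E\setminus\{0\}}$ is fixed by $T_n$, so $T_{0,n}0\le1$. Let $v_n=T_nv_{n+1}$ have bounded spans. Then $v_0(0)\le1+\sup v_n$ and $v_n(0)\ge v_{n+1}(0)$, so $v_n(0)$ decreases to a finite limit $\ell$. Also $v_n(1/k)\ge1+v_{n+k}(0)\ge1+\ell$ for all $k$. Hence $v_n$ is discontinuous at $0$ for large $n$.
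\end{example}

\section{Uniqueness and convergence of value iteration}

Fix $\gamma\in\bR$. For probability measures put $\tv{\mu-\mu'}=\sup_B|\mu(B)-\mu'(B)|$. For a Markov control $u$, let $\bP^u_{n,m}$ be the transition kernel from time $n$ to time $m$, and let $\cL_k^uv(x)=\cL_k^{u_k(x)}v(x)$. Define
\[
\kappa_{n,m}=\sup_u\sup_{x,x'}\tv{\bP^u_{n,m}(x,\cdot)-\bP^u_{n,m}(x',\cdot)}.
\]
Multistep coefficients of this kind are classical in finite models \cite{FST}. We have $\kappa_{n,n+1}\le\Delta_n$. Since the Dobrushin coefficient is submultiplicative, $\kappa_{n,m}\le\kappa_{n,l}\kappa_{l,m}$.

A \emph{tilt} is a sequence $g=(g_k)$ in $B(E)$ with bounded spans. As in \cite{DS}, it defines the kernels
\[
\bQ_k^{g,a}(x,dy)=\frac{e^{\gamma g_{k+1}(y)}\,\bP_k^a(x,dy)}{\bP_k^ae^{\gamma g_{k+1}}(x)}.
\]
Their products under a Markov control $u$ are denoted by $\bQ^{g,u}_{n,m}$. For $\gamma=0$ these are the original kernels. We use the following weak ergodicity condition, which involves no uniformity and no rate.
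\begin{itemize}
\item[$(E_\gamma)$] For every tilt $g$, every Markov control $u$ and all $n,x,x'$,
\[
\lim_{m\to\infty}\tv{\bQ^{g,u}_{n,m}(x,\cdot)-\bQ^{g,u}_{n,m}(x',\cdot)}=0.
\]
\end{itemize}
In the two lemmas of this section $m=\infty$ is allowed, while $k$ and $l$ are always finite.

\begin{lemma}\label{comp}
Let $v_k,v_k'\in B(E)$, $n\le k\le m$, have spans at most $r$. Assume $v_k=T_kv_{k+1}$ and $v'_k=T_kv'_{k+1}$ for $k<m$, and put $d_k=v_k'-v_k$. For any $x,x'$ and $\ve>0$ there is a Markov control $u$ such that, for all $l\in[n,m]$,
\[
d_n(x)-d_n(x')\le\ve+2re^{4|\gamma|r}\,\tv{\bQ^{v,u}_{n,l}(x,\cdot)-\bQ^{v,u}_{n,l}(x',\cdot)}.
\]
\end{lemma}

\begin{proof}
Adding one constant to all $v'_k$, we may assume $d_n(x')=0$. We may also assume $d_n(x)>0$. By (F1) the intervals $[\inf d_k,\sup d_k]$ increase with $k$. They contain $0$, so $\|d_k\|\le2r$.

Let $\psi(t)=(e^{\gamma t}-1)/\gamma$, with $\psi(t)=t$ for $\gamma=0$, and put $h_k=\psi(d_k)$. The function $d_k$ lies between the infimum and the supremum over $a$ of $\cL_k^av'_{k+1}-\cL_k^av_{k+1}$. The increasing function $\psi$ maps this difference to $\bQ_k^{v,a}h_{k+1}$. Hence
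\begin{equation}\label{between}
\inf_a\bQ_k^{v,a}h_{k+1}\le h_k\le\sup_a\bQ_k^{v,a}h_{k+1}.
\end{equation}

Take $\ve_k>0$ with $2e^{2|\gamma|r}\sum_k\ve_k\le\ve$. Suppose that $u_n,\dots,u_{k-1}$ have been chosen. Let $H_k$ be the positive set in a Hahn decomposition of
\[
\sigma_k=\bQ^{v,u}_{n,k}(x,\cdot)-\bQ^{v,u}_{n,k}(x',\cdot).
\]
Consider the pairs $(y,a)$ for which $\bQ_k^{v,a}h_{k+1}(y)-h_k(y)$ is at least $-\ve_k$ if $y\in H_k$, and at most $\ve_k$ if $y\notin H_k$. They form a Borel set whose $y$-sections are nonempty by \eqref{between}. By the Jankov--von Neumann theorem \cite[Proposition 7.49]{BS}, such a set has a universally measurable selector. Let $u_k$ be a Borel function equal to this selector $|\sigma_k|$-almost everywhere. Then
\[
\int h_{k+1}\,d\sigma_{k+1}\ge\int h_k\,d\sigma_k-2\ve_k.
\]
Summation gives $h_n(x)-h_n(x')\le2\sum_k\ve_k+\tv{\sigma_l}\spn{h_l}$. It remains to use $\spn{d_l}\le2r$ and the bounds $e^{-2|\gamma|r}\le\psi'\le e^{2|\gamma|r}$ on $[-2r,2r]$.
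\end{proof}

\begin{proposition}\label{conv}
Assume that $r:=r(c,\gamma)<\infty$ and that
\begin{equation}\label{div}
\sum_{k\ge0}(1-\kappa_{k,k+L})=\infty\qquad\text{for some }L\ge1.
\end{equation}
Then \eqref{Bel} has exactly one bounded solution. It satisfies $w_n\in C(E)$, $\spn{w_n}\le r$ and
\begin{equation}\label{rate}
\spn{T_{n,m}0-w_n}\le2re^{4|\gamma|r}\exp\Big\{-\frac{e^{-|\gamma|rL}}L\sum_{k=n}^{m-L}(1-\kappa_{k,k+L})\Big\}.
\end{equation}
In particular, under \eqref{St} this holds for all $c\in\cC$ and all $|\gamma|<1/\sup_nR_n$.
\end{proposition}

\begin{proof}
A bounded solution exists by Theorem \ref{ver}. Take any one, and let $r'\ge r$ bound its spans. Apply Lemma \ref{comp} to $v_k=T_{k,m}0$ and $v'_k=w_k+\sum_{i=k}^{m-1}\lambda_i$.

For $n\le k\le m-L$ we have $\bQ^{v,u}_{k,k+L}\ge e^{-|\gamma|r'L}\bP^u_{k,k+L}$. So the Dobrushin coefficient of $\bQ^{v,u}_{k,k+L}$ is at most $1-e^{-|\gamma|r'L}(1-\kappa_{k,k+L})$. Multiply these bounds over $k$ in the residue class modulo $L$ which contributes most to the sum in \eqref{rate}. This gives \eqref{rate} with $r'$ in place of $r$.

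By \eqref{div}, $w_n$ is the uniform limit of $T_{n,m}0-T_{n,m}0(\bar x)$. Hence it is unique, continuous and has span at most $r$, so we may take $r'=r$. The constants $\lambda_n=T_nw_{n+1}(\bar x)$ are then unique too.

Condition \eqref{St} gives $\sum_k(1-\Delta_k)=\infty$, hence \eqref{div} with $L=1$. The last assertion follows from Corollary \ref{cor}.
\end{proof}

By Example \ref{sharp}, the last assertion can fail at $|\gamma|=1/\sup_nR_n$. For the converse results we need continuous rewards for which two prescribed sequences nearly solve the Bellman equation.

\begin{lemma}\label{real}
Fix $n<m$, a Markov control $u$ and points $x,x'$. Put $\nu_k=\bP^u_{n,k}(x,\cdot)+\bP^u_{n,k}(x',\cdot)$. Let $g_k^1,g_k^2:E\to[0,b]$, $n\le k\le m$, be Borel functions such that
\begin{equation}\label{same}
g_k^1-\cL_k^ug^1_{k+1}=g_k^2-\cL_k^ug^2_{k+1}\qquad\nu_k\text{-a.e.},\quad n\le k<m.
\end{equation}
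For every $\ve>0$ there are continuous $f_k^i:E\to[0,b]$ and continuous rewards $c_k$, $n\le k<m$, with $|c_k|\le b$, such that
\[
T_kf^i_{k+1}\le f^i_k,\qquad|T_{n,l}f^i_l(y)-g^i_n(y)|\le\ve
\]
for $i=1,2$, $n\le k<m$, $l\in[n,m]$ and $y\in\{x,x'\}$. If $g^1\equiv0$, one can take $f^1\equiv0$.
\end{lemma}

\begin{proof}
For any positive numbers $\ve_k$ there are continuous $f_k^i:E\to[0,b]$ with $\sum_i\int|f^i_k-g^i_k|\,d\nu_k\le\ve_k$. If $g^1\equiv0$, take $f^1\equiv0$. Put
\[
c_k(y,a)=\min_{i=1,2}\big[f_k^i(y)-\cL_k^af^i_{k+1}(y)\big].
\]
Then $c_k$ is continuous, $|c_k|\le b$ and $T_kf^i_{k+1}\le f_k^i$.

Let $T_k^uv=c_k(\cdot,u_k(\cdot))+\cL_k^uv$ and $e_k^i=f_k^i-T_k^uf^i_{k+1}$. By the definition of $c_k$,
\[
0\le e_k^i\le\big|(f_k^1-\cL_k^uf^1_{k+1})-(f_k^2-\cL_k^uf^2_{k+1})\big|.
\]
The mean value theorem gives
\begin{equation}\label{lip}
|\cE^\gamma(Y)-\cE^\gamma(Y')|\le e^{2|\gamma|K}\,\bE|Y-Y'|\qquad\text{if }|Y|,|Y'|\le K.
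\end{equation}
Together with \eqref{same}, this yields $\int e_k^i\,d\nu_k\le\ve_k+e^{2|\gamma|b}\ve_{k+1}$.

Now $T^u_{n,k}v(y)$ is the value of $\cE^\gamma$ at $\sum_{j=n}^{k-1}c_j(X_j,u_j(X_j))+v(X_k)$, given $X_n=y$. For $y\in\{x,x'\}$, telescoping and \eqref{lip} give
\begin{align*}
0\le f_n^i(y)-T_{n,l}f^i_l(y)&\le\sum_{k=n}^{l-1}\big[T^u_{n,k}f_k^i(y)-T^u_{n,k}(f_k^i-e_k^i)(y)\big]\\
&\le\sum_{n\le k<m}e^{2|\gamma|b(k+2)}\big(\ve_k+e^{2|\gamma|b}\ve_{k+1}\big).
\end{align*}
Also $|f_n^i(y)-g_n^i(y)|\le\ve_n$. Choose the $\ve_k$ so that $\ve_n$ and the last sum are both at most $\ve/2$.
\end{proof}

For $b>0$ let $\phi_b(t)=\gamma^{-1}\ln(1+(e^{\gamma b}-1)t)$, with $\phi_b(t)=bt$ for $\gamma=0$. This is an increasing homeomorphism of $[0,1]$ onto $[0,b]$. For Borel $h:E\to[0,1]$, direct substitution gives
\begin{equation}\label{phi}
\cL_k^a\big(g_{k+1}+\phi_b(h)\big)=\cL_k^ag_{k+1}+\phi_b(\bQ_k^{g,a}h).
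\end{equation}

\begin{theorem}\label{uniq}
Let $\gamma\in\bR$, and compute $\gamma_\pm$ with $s_n\equiv1$. Equation \eqref{Bel} has exactly one bounded solution for every reward with $\sup_n\spn{c_n}<\infty$ if and only if $(E_\gamma)$ holds and
\begin{equation}\label{all}
\gamma_+=\infty\ \text{ if }\gamma>0,\qquad\gamma_+>0\ \text{ if }\gamma=0,\qquad\gamma_-=\infty\ \text{ if }\gamma<0.
\end{equation}
\end{theorem}

\begin{proof}
For $t>0$ we have $r(tc,\gamma)=t\,r(c,t\gamma)$. So existence for all these rewards means that $t\gamma\in\Gamma$ for all $t>0$. By Theorem \ref{main} this is \eqref{all}. Under $(E_\gamma)$, Lemma \ref{comp} with $m=\infty$ shows that the difference of two bounded solutions is constant at each time. Hence the solutions coincide.

Suppose now that \eqref{all} holds and that $(E_\gamma)$ fails for some $g,u,n,x,x'$. The distances in $(E_\gamma)$ then decrease to some $\alpha>0$. We first construct a nonconstant space-time harmonic function by the classical compactness argument.

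Choose Borel sets $H_l$ such that the functions $h_k^l=\bQ^{g,u}_{k,l}\mathbf 1_{H_l}$ satisfy $h_n^l(x)-h_n^l(x')\ge\alpha$. Let $\mu_k=\bQ^{g,u}_{n,k}(x,\cdot)+\bQ^{g,u}_{n,k}(x',\cdot)$. Along a diagonal subsequence of $l$, the $h_k^l$ converge weakly in $L^2(\mu_k)$, for every $k\ge n$, to Borel functions $h_k:E\to[0,1]$. By Jensen's inequality, $\bQ^{g,u}_{k,k+1}$ is a bounded operator from $L^2(\mu_{k+1})$ to $L^2(\mu_k)$. Therefore
\[
h_k=\bQ^{g,u}_{k,k+1}h_{k+1}\quad\mu_k\text{-a.e.},\qquad h_n(x)-h_n(x')\ge\alpha.
\]

Subtracting constants, assume $0\le g_k\le b-1$ for some $b$. The measure $\mu_k$ is equivalent to the measure $\nu_k$ of Lemma \ref{real}. By \eqref{phi}, the sequences $g_k^1=g_k$ and $g_k^2=g_k+\phi_1(h_k)$ satisfy \eqref{same}. Apply Lemma \ref{real} with $m=\infty$ and
\[
4\ve<\phi_1(h_n(x))-\phi_1(h_n(x')),
\]
and put $c_k=0$ for $k<n$. By \eqref{all}, $r(c,\gamma)<\infty$.

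For each $k$, the continuous functions $T_{k,l}f^i_l$ decrease in $l\ge\max(k,n)$ and have spans at most $r(c,\gamma)+b$. They are bounded uniformly in $l$. For $k=n$ this follows from the lemma, and for other $k$ it then follows from $\inf v-b\le T_jv\le\sup v+b$. By (F2) their limits satisfy $v_k^i=T_kv^i_{k+1}$. By the choice of $\ve$, the function $v_n^2-v_n^1$ takes different values at $x$ and $x'$. So there are two distinct bounded solutions.
\end{proof}

For a fixed class $\cC$ and $\gamma\in\Gamma$, the proof shows that $(E_\gamma)$ is still sufficient for uniqueness. We do not claim that it is necessary in that setting. The next example shows that the tilts cannot be dropped from $(E_\gamma)$.

\begin{example}[uniqueness only for $\gamma=0$]
Let $E=\{0,1\}^2$ with points $(z,y)$, let $U=\{0,1\}$ and $s_n\equiv1$. Divide time into consecutive stages, with $\ell!$ stages of length $\ell$ for each $\ell\ge2$. In a stage of length $\ell$ the transitions are as follows.
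\begin{itemize}
\item At step $i=1,\dots,\ell-1$, the state moves to $(a,y\xi)$. Here $\xi$ is an independent Bernoulli variable with mean $1/(i+1)$.
\item At step $\ell$, it moves to $(a,1)$ if $y=0$, and to $(0,1)$ if $y=1$.
\end{itemize}

The functions $M_kf$ and $N_kf$ depend only on $y$. On such functions, step $i<\ell$ multiplies the span by $1/(i+1)$, and step $\ell$ multiplies it by $0$. Thus $M_{n,n+L}$ and $N_{n,n+L}$ multiply spans by at most $1/L!$, and $\Gamma=\bR$.

Drive two copies of the process by the same Markov control and the same variables $\xi$. From the next stage on they have the same coordinate $y$. At the end of each full stage of length $\ell$, both are forced to $(0,1)$ with probability $1/\ell!$, independently over stages. These probabilities have infinite sum, so the copies merge almost surely. Hence $(E_0)$ holds, and for $\gamma=0$ every $c\in\cC$ has a unique bounded solution.

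For $\gamma\ne0$ take $c_k((z,y),a)=-\frac12\operatorname{sgn}(\gamma)y-\frac12\mathbf 1_{\{a>z\}}$, so that $c\in\cC$. Consider the $j$th stage, of length $\ell$, with terminal reward $\beta z$, where $0\le\beta\le\frac12$. The control $a=z$ is optimal on every path. Starting from $y=1$, let $\tau$ be the number of steps begun with $y=1$. The optimal value at $(z,1)$ is a constant plus $\beta'z$, where
\[
e^{\gamma\beta'}-1=(1-q_j)(e^{\gamma\beta}-1),\qquad
q_j=\frac{\bE[e^{-|\gamma|\tau/2}\mathbf 1_{\{\tau=\ell\}}]}{\bE e^{-|\gamma|\tau/2}}\le\frac{2e^{-|\gamma|(\ell-1)/2}}{\ell!}.
\]
The bound uses the fact that $\tau=1$ with probability $1/2$. Thus $q_j<1$ and $\sum_jq_j<\infty$.

For $\beta_\infty\in[0,\frac12]$ define $\beta_j$ by $e^{\gamma\beta_j}-1=(e^{\gamma\beta_\infty}-1)\prod_{i\ge j}(1-q_i)$. On stage $j$ take the value functions for the terminal reward $\beta_{j+1}z$. Their spans are at most $r(c,\gamma)+\frac12$. Since every stage ends with $y=1$, they fit together, after normalization, into a bounded solution. Different values of $\beta_\infty$ give different solutions.
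\end{example}

Such behaviour is impossible for convergence which is uniform in time, where the ergodicity condition does not depend on $\gamma$.

\begin{theorem}\label{geom}
Assume $\inf_ns_n>0$ and let $\gamma\in\bR$. The following are equivalent.
\begin{enumerate}
\item[(a)] $-\gamma_-<\gamma<\gamma_+$, and $\sup_n\kappa_{n,n+L}<1$ for some $L\ge1$.
\item[(b)] Every $c\in\cC$ has exactly one bounded solution, and this solution is continuous. Moreover $\spn{T_{n,n+k}0-w_n}\le C\vartheta^k$, with $C<\infty$ and $\vartheta<1$ independent of $c,n,k$.
\item[(c)] Every $c\in\cC$ has a bounded solution with $\lim_{k\to\infty}\sup_n\spn{T_{n,n+k}0-w_n}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{main} and Proposition \ref{conv} give (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear.

Assume (c). Then $\gamma\in\Gamma$. Suppose that $\sup_n\kappa_{n,n+L}=1$ for every $L$. Removing an initial part of a time interval does not decrease $\kappa$. So there are $n_j$ and $m_j=n_j+j<n_{j+1}$, $j\ge1$, with $\kappa_{n_j,m_j}>1/2$. Put
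\[
b=\tfrac12\inf_ns_n,\qquad\beta=\min_{0\le t\le1/2}\big[\phi_b(t+\tfrac12)-\phi_b(t)\big]>0.
\]

Fix $j$ and write $n=n_j$, $m=m_j$. There are $u,x,x'$ and a Borel set $H$ such that $h_k=\bP^u_{k,m}\mathbf 1_H$ satisfies $h_n(x)-h_n(x')>1/2$. By \eqref{phi} with $g=0$, Lemma \ref{real} applies to $g_k^1=0$ and $g_k^2=\phi_b(h_k)$. With $\ve=\beta/8$ it gives rewards on $[n,m)$, of span at most $2b$, for which
\[
\spn{T_{n,m}f_m^2-T_{n,m}0}\ge\beta/2.
\]
Set $c_m(\cdot,a)=f_m^2$, so that $T_{n,m}f_m^2=T_{n,m+1}0$.

Do this for every $j$, and put $c_k=0$ at all remaining times. Then $c\in\cC$ and $\sup_n\spn{T_{n,n+j+1}0-T_{n,n+j}0}\ge\beta/2$ for all $j$. This contradicts (c).
\end{proof}

\section{Continuity with respect to $\gamma$}

The locally uniform bound in Theorem \ref{main} extends the continuity theorem of \cite{Ste} to the whole interval $\Gamma$. We now display the dependence on $\gamma$ in the notation.

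\begin{theorem}
Let $c\in\cC$.
\begin{enumerate}
\item[(a)] If $\sup_n\|c_n\|<\infty$, then $\sup_VJ_x(V,\gamma)$ is locally Lipschitz in $\gamma\in\Gamma$.
\item[(b)] Under \eqref{div}, the maps $\gamma\mapsto w_n^\gamma\in(C(E),\|\cdot\|)$ and $\gamma\mapsto\lambda_n^\gamma$ are continuous on $\Gamma$ for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y$ take values in an interval of length $r$, and put $\Lambda(\gamma)=\ln\bE e^{\gamma Y}$. As in Hoeffding's lemma, $\Lambda''$ is a variance and so lies in $[0,r^2/4]$. Hence $\cE^\gamma(Y)=\int_0^1\Lambda'(t\gamma)\,dt$ has Lipschitz constant $r^2/8$ in $\gamma$. Consequently
\begin{equation}\label{g}
\|T_k^\gamma v-T_k^{\gamma'}v'\|\le\|v-v'\|+|\gamma-\gamma'|\,\spn{v}^2/8.
\end{equation}
On a compact subinterval of $\Gamma$, Theorem \ref{main} gives a constant $r$ with $r(c,\gamma)\le r$. There, iteration of \eqref{g} yields
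\[
\|T^\gamma_{n,m}0-T^{\gamma'}_{n,m}0\|\le(m-n)|\gamma-\gamma'|\,r^2/8.
\]
By the proof of Theorem \ref{ver}, the optimal value is $\liminf_mm^{-1}T^\gamma_{0,m}0(x)$. This proves (a).

Under \eqref{div}, estimate \eqref{rate} shows that $T^\gamma_{n,m}0-T^\gamma_{n,m}0(\bar x)$ converges to $w_n^\gamma$ uniformly in the state and in $\gamma$ from the subinterval. So $w_n^\gamma$ is continuous in $\gamma$. By \eqref{g}, so is $\lambda_n^\gamma=T_n^\gamma w^\gamma_{n+1}(\bar x)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGH} {\sc M. Akian, S. Gaubert, A. Hochart}, {\em Ergodicity conditions for zero-sum games}, Discrete Contin. Dyn. Syst. 35 (2015), 3901--3931.

\bibitem{BCG} {\sc V. Bansaye, B. Cloez, P. Gabriel}, {\em Ergodic behavior of non-conservative semigroups via generalized Doeblin's conditions}, arXiv:1710.05584.

\bibitem{BS} {\sc D.P. Bertsekas, S.E. Shreve}, {\em Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.

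\bibitem{CH} {\sc R. Cavazos-Cadena, D. Hern\'andez-Hern\'andez}, {\em Necessary and sufficient conditions for a solution to the risk-sensitive Poisson equation on a finite state space}, Systems Control Lett. 58 (2009), 254--258.

\bibitem{CV} {\sc N. Champagnat, D. Villemonais}, {\em Uniform convergence of penalized time-inhomogeneous Markov processes}, arXiv:1603.07477.

\bibitem{Cop} {\sc W.A. Coppel}, {\em Dichotomies in Stability Theory}, Lecture Notes in Math. 629, Springer, 1978.

\bibitem{DS} {\sc G.B. Di Masi, {\L}. Stettner}, {\em Risk-sensitive control of discrete-time Markov processes with infinite horizon}, SIAM J. Control Optim. 38 (1999), 61--78.

\bibitem{FST} {\sc A. Federgruen, P.J. Schweitzer, H.C. Tijms}, {\em Contraction mappings underlying undiscounted Markov decision problems}, J. Math. Anal. Appl. 65 (1978), 711--730.

\bibitem{GG} {\sc S. Gaubert, J. Gunawardena}, {\em The Perron--Frobenius theorem for homogeneous, monotone functions}, Trans. Amer. Math. Soc. 356 (2004), 4931--4950.

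\bibitem{GHZ} {\sc X. Guo, Y. Huang, Y. Zhang}, {\em On average optimality for non-stationary Markov decision processes in Borel spaces}, Math. Oper. Res., published online 2024.

\bibitem{PS} {\sc M. Pitera, {\L}. Stettner}, {\em Existence of bounded solutions to multiplicative Poisson equations under mixing property}, ESAIM Control Optim. Calc. Var. 30 (2024), 49; numbering as in arXiv:2309.02829.

\bibitem{Sch} {\sc M. Sch\"al}, {\em Average optimality in dynamic programming with general state space}, Math. Oper. Res. 18 (1993), 163--172.

\bibitem{Ste} {\sc {\L}. Stettner}, {\em Long run control of nonhomogeneous Markov processes}, arXiv:2506.15542 (2025).

\end{thebibliography}

\end{document}
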